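# LASSO Risk Estimation by a Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of estimating the mean squared error of the LASSO from data $y=X\theta_0+w$, where $X\in\mathbb R^{n\times p}$ has independent Gaussian entries and $n/p$ converges. Bayati, Erdogdu and Montanari [BEM13] proposed an estimator and derived its almost sure consistency from the theory of approximate message passing. We give a short, self-contained proof of their theorem, including the existence of the limits. It covers every aspect ratio, every regularization parameter and every noise level, zero included.

The proof rests on one finite-sample inequality. The joint law of the LASSO solution, its loss and its subgradient is at most $4\sqrt n$ times the corresponding law for an auxiliary problem that is solved by soft thresholding. The inequality follows from the change of variables formula and an expansion of a determinant in minors. It holds for all events, so the support size of the LASSO needs no separate analysis.

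## 1 Introduction

Suppose that an unknown vector $\theta_0\in\mathbb R^p$ is observed through
$$y=X\theta_0+w, \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ has iid $\mathsf N(0,1)$ entries and the noise $w$ is independent of $X$. For $\lambda>0$, the LASSO [Tib96] is the minimizer $\widehat\theta$ of
$$\ell(\theta)+\lambda\|\theta\|_1,\qquad \ell(\theta)\equiv(2n)^{-1}\|y-X\theta\|_2^2 . \tag{1.2}$$
Its risk $\|\widehat\theta-\theta_0\|_2^2/p$ cannot be observed. The main theorem of [BEM13] says that, when $n/p\to\delta$, the risk has almost surely the same limit as
$$\widehat R\equiv\widehat\tau^2\Big(\frac{2\|\widehat\theta\|_0}{p}-1\Big)+\frac{\|X^T(y-X\widehat\theta)\|_2^2}{p\,(n-\|\widehat\theta\|_0)^2},\qquad \widehat\tau\equiv\frac{\|y-X\widehat\theta\|_2}{n-\|\widehat\theta\|_0}. \tag{1.3}$$

A proof faces two obstacles. First, for $p>n$ the cost is not strongly convex, so an approximate minimizer need not be close to $\widehat\theta$. Second, $\|\widehat\theta\|_0$ is a discontinuous function of $\widehat\theta$, and an $\ell_2$ approximation of $\widehat\theta$ bounds it only from below.

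Earlier work follows three routes. The argument of [BEM13] builds on state evolution for approximate message passing (AMP) [BM11] and on the convergence of a calibrated AMP iteration to the LASSO [BM12]. Miolane and Montanari [MM21, Corollary 4.2] start from Gordon's min-max inequality [Gor88, Sto13, TOH15], which compares optimal values. They pass to the minimizer by a local stability argument, and then study the residual, the subgradient and the support size in turn. This approach is extended to correlated designs in [CMW23]. Finally, Bellec [Bel23] uses Stein-type moment inequalities to show that the difference between $\widehat R$ and the risk vanishes in probability. For the LASSO with $p>n$, that result assumes a sufficiently sparse signal and a suitably tuned $\lambda$. A related one-sided bound without these assumptions appears in [Bel25]. This third route does not address the existence of the limits.

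Our approach is to compare the *laws of minimizers*. We show that replacing a Gaussian quadratic loss by the auxiliary loss of Gordon's method lowers the probability of any event by a factor of at most $4\sqrt n$ (Theorem 3.3). Neither obstacle then arises. Almost surely, for all large $n$, the LASSO solution is *exactly* the solution of an auxiliary problem built from two vectors with nearly Gaussian empirical distribution. What remains is a deterministic calculation with soft thresholding. We use no AMP, no min-max theorem, no bounds on singular values or restricted eigenvalues, and no prior knowledge of the state evolution equations. We do not pursue the rates or the uniformity in $\lambda$ obtained in [MM21].

Several ingredients have precedents. The form of the auxiliary loss comes from [Gor88, Sto13, TOH15]. Zhou [Zho14] and Tian Harris et al. [TPM+16] obtain the density of a penalized estimator by changing variables in its optimality conditions. The latter add a random linear term to the cost, as we do. Averaging the Jacobian over the design is the Kac–Rice method, which [MBB20, AMS25] apply to smooth empirical risks at exponential precision. Our uniqueness step adapts the idea of reading fixed point equations as optimality conditions of a convex problem in $L^2$ [CMW23, BK23]. The part that we believe to be new is Theorem 3.3, together with its use to prove consistency.

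Section 2 fixes the setting and lists the standard facts we use. Section 3 states the results. All proofs are in Sections 4–6, after the references.

## 2 Background and Notations

### 2.1 Preliminaries and Definitions

**Definition 1.** Instances $\{\theta_0(n),X(n),w(n)\}_n$ of the model (1.1), with $\theta_0(n)$ deterministic, form a *converging sequence of the standard Gaussian design model* if $n/p\to\delta\in(0,\infty)$ and the following hold.

(a) The empirical distribution of the entries of $\theta_0(n)$ converges weakly to the law of a random variable $\Theta$, and $\|\theta_0(n)\|_2^2/p\to\mathbb E\Theta^2<\infty$.

(b) Almost surely, $s_n\equiv\|w(n)\|_2/n\to\sigma_0$ for a constant $\sigma_0\ge0$.

Nothing is assumed about the dependence between different instances.

In [BEM13] the noise entries are iid with variance $\sigma^2(n)$, where $\sigma^2(n)/n\to\sigma_0^2$. The proofs there use the convention of [BM12], under which the empirical second moment of the normalized noise converges. Condition (b) keeps only this property. It holds, for example, for Gaussian noise, and for $w(n)=\sigma(n)(\varepsilon_1,\dots,\varepsilon_n)$ with any iid sequence $(\varepsilon_i)$ of mean zero and variance one. We do not need the condition of [BEM13] on the column norms of $X$.

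We write $x_+=\max(x,0)$. The soft thresholding function $\eta(x;\xi)=\mathrm{sign}(x)(|x|-\xi)_+$ acts on vectors entrywise. Throughout, $Z,Z'\sim\mathsf N(0,1)$, and $\Theta,Z,Z'$ are independent.

The *summary* of a differentiable function $L$ at a point $\theta$ is
$$T(L,\theta)\equiv\big(\theta,\,L(\theta),\,\nabla L(\theta)\big)\in\mathbb R^{2p+1}.$$
With $k=\|\theta\|_0<n$, a summary determines the two numbers
$$\widehat\tau^2=\frac{2L(\theta)}{n(1-k/n)^2},\qquad \widehat R=\widehat\tau^2\Big(\frac{2k}{p}-1\Big)+\frac{\|\nabla L(\theta)\|_2^2}{p(1-k/n)^2}. \tag{2.1}$$
For $T(\ell,\widehat\theta)$ these are the estimators (1.3).

### 2.2 The Auxiliary Problem

Given $s\ge0$ and $g,g'\in\mathbb R^p$, put $h=\theta-\theta_0$ and
$$\ell^\circ(\theta)\equiv\frac1{2n}\big(\sqrt n\,\|h\|_2-g^Th\big)_+^2+\frac1{2n}\big(ns-g'^Th\big)^2. \tag{2.2}$$
This function is convex and differentiable, and its first term has zero gradient at $h=0$. Both $\ell^\circ$ and $\nabla\ell^\circ$ are jointly continuous in $(s,g,g',\theta)$. The *auxiliary problem with data* $(s,g,g')$ is to minimize $\ell^\circ(\theta)+\lambda\|\theta\|_1$.

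Let $D_n(g,g')$ be the Wasserstein distance $W_2$ between the empirical distribution of $\{(\theta_{0,i},g_i,g_i')\}_{i\le p}$ and the law of $(\Theta,Z,Z')$.

### 2.3 Standard Facts

Besides calculus, linear algebra and basic probability, we use four facts.

**(F1)** If the entries of $X$ have a joint density, then almost surely the LASSO solution is unique for every $y$ and $\lambda>0$ [Tib13, Lemmas 3 and 4].

**(F2)** If $\gamma$ is a standard Gaussian vector, $f$ is $C$-Lipschitz and $m$ is a median of $f(\gamma)$, then $\mathbb P\{f(\gamma)>m+t\}\le e^{-t^2/(2C^2)}$ for $t>0$ [BLM13, Chapter 10].

**(F3)** For probability measures on a Euclidean space, $W_2$ convergence is equivalent to weak convergence together with convergence of the second moment. It implies convergence of the integrals of continuous functions of at most quadratic growth [Vil09, Definition 6.8 and Theorem 6.9].

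**(F4)** If $f:\mathbb R\to\mathbb R$ is Lipschitz, then $\mathbb E[Zf(Z)]=\mathbb E f'(Z)$ [Ste81].

## 3 Main Results

### 3.1 Standard Gaussian Design Model

The following statement contains Theorem 4.2 of [BEM13].

**Theorem 3.1.** *Consider a converging sequence of the standard Gaussian design model, and fix $\lambda>0$. There is a finite constant $R_*$, depending only on $\delta,\sigma_0,\lambda$ and the law of $\Theta$, such that with probability one*
$$\lim_{n\to\infty}\frac{\|\widehat\theta-\theta_0\|_2^2}{p}=\lim_{n\to\infty}\widehat R=R_*,\qquad \lim_{n\to\infty}\widehat\tau^2=\sigma_0^2+\frac{R_*}{\delta},\qquad \lim_{n\to\infty}\frac{\|\widehat\theta\|_0}{n}<1. \tag{3.1}$$

The last assertion shows that the estimators are well defined for all large $n$. The first two immediately give the noise level estimate of [BEM13, Corollary 4.3].

**Corollary 3.2.** *Under the same assumptions, $\widehat\tau^2-\widehat R/\delta\to\sigma_0^2$ almost surely.*

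### 3.2 A Comparison Inequality for Minimizers

Let $n\ge2$, and let $G\in\mathbb R^{(n-1)\times p}$ and $g\in\mathbb R^p$ have iid $\mathsf N(0,1)$ entries. Define
$$Q(h)\equiv\tfrac12\|Gh\|_2^2,\qquad Q^\circ(h)\equiv\tfrac12\big(\sqrt n\,\|h\|_2-g^Th\big)_+^2 .$$

**Theorem 3.3.** *Let $F:\mathbb R^p\to\mathbb R$ be convex, with $F(h)\to\infty$ as $\|h\|_2\to\infty$. Let $\widehat h$ and $h^\circ$ be the minimizers of least Euclidean norm of $Q+F$ and $Q^\circ+F$, respectively. Then, for every Borel set $A\subset\mathbb R^{2p+1}$,*
$$\mathbb P\{T(Q,\widehat h)\in A\}\le4\sqrt n\;\mathbb P\{T(Q^\circ,h^\circ)\in A\}.$$

**Remark 1.** There is no noise in Theorem 3.3. In the application, a rotation moves all the noise into a single observation, and that observation becomes part of $F$. This is why $G$ has $n-1$ rows, and why only the norm of $w$ matters.

# Supplementary Material

## 4 Proof of Main Results

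We deduce Theorem 3.1 from Theorem 3.3 and two lemmas about the auxiliary problem. The lemmas are proved in Section 5, and Theorem 3.3 in Section 6.

**Lemma 4.1.** *There are numbers $\epsilon_n\to0$ such that independent standard Gaussian vectors $g,g'\in\mathbb R^p$ satisfy $\mathbb P\{D_n(g,g')>\epsilon_n\}\le e^{-\sqrt p/2}$.*

**Lemma 4.2.** *Let $(s_n,g(n),g'(n))$ be deterministic data with $s_n\to\sigma_0$ and $D_n(g(n),g'(n))\to0$. Let $\theta=\theta(n)$ be any solution of the auxiliary problem, and compute $\widehat\tau,\widehat R$ from $T(\ell^\circ,\theta)$ by (2.1). Then (3.1) holds with $\theta$ in place of $\widehat\theta$, for a finite constant $R_*$ depending only on $\delta,\sigma_0,\lambda$ and the law of $\Theta$.*

*Proof of Theorem 3.1.* Let $\mathcal E_n$ be the set of pairs $(s,T(\ell^\circ,\theta))$ in which $\theta$ solves an auxiliary problem with data $(s,g,g')$ satisfying $D_n(g,g')\le\epsilon_n$. This set is closed, because $\{D_n\le\epsilon_n\}$ is compact and $\ell^\circ,\nabla\ell^\circ$ are jointly continuous.

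Condition on $w$, and choose an orthogonal matrix $O$ with $Ow=(ns_n,0,\dots,0)^T$. The matrix $OX$ has iid $\mathsf N(0,1)$ entries. Call its first row $g'^T$, and let $G$ consist of its other rows. With $h=\theta-\theta_0$ we have $y-X\theta=w-Xh$. Hence, for an independent standard Gaussian $g$ and auxiliary data $(s_n,g,g')$,
$$n\ell(\theta)=Q(h)+\tfrac12(ns_n-g'^Th)^2,\qquad n\ell^\circ(\theta)=Q^\circ(h)+\tfrac12(ns_n-g'^Th)^2.$$

Condition also on $g'$. Then the same continuous map sends $T(Q,h)$ to $T(\ell,\theta)$ and $T(Q^\circ,h)$ to $T(\ell^\circ,\theta)$. Apply Theorem 3.3 with
$$F(h)=\tfrac12(ns_n-g'^Th)^2+n\lambda\|\theta_0+h\|_1 .$$
Here $\theta_0+\widehat h=\widehat\theta$ almost surely by (F1), and $\theta_0+h^\circ$ solves the auxiliary problem. Averaging over $g'$ and $w$ and using Lemma 4.1, we obtain
$$\mathbb P\{(s_n,T(\ell,\widehat\theta))\notin\mathcal E_n\}\le4\sqrt n\;\mathbb P\{D_n(g,g')>\epsilon_n\}\le4\sqrt n\,e^{-\sqrt p/2}.$$

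The right side is summable. By the Borel–Cantelli lemma, almost surely $(s_n,T(\ell,\widehat\theta))\in\mathcal E_n$ for all large $n$. Fix an outcome for which this holds and $s_n\to\sigma_0$. For all large $n$, the LASSO summary is then the summary of an auxiliary solution, with data that satisfy the hypotheses of Lemma 4.2. That lemma gives (3.1). ∎

## 5 Proof of Auxiliary Lemmas

### 5.1 Proof of Lemma 4.1

For a bounded continuous $\varphi$, the average $p^{-1}\sum_i\varphi(\theta_{0,i},g_i,g_i')$ has variance $O(1/p)$. By Definition 1(a), its mean tends to $\mathbb E\varphi(\Theta,Z,Z')$. The empirical second moment also converges in probability, by Definition 1(a) and the law of large numbers. Countably many test functions determine weak convergence, so (F3) gives $D_n\to0$ in probability. In particular, medians $m_n$ of $D_n$ tend to zero.

Coupling atoms with the same index shows that $D_n$ is $p^{-1/2}$-Lipschitz in $(g,g')$. By (F2), we can take $\epsilon_n=m_n+p^{-1/4}$. ∎

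### 5.2 Proof of Lemma 4.2

In this proof, $\langle u,u'\rangle=u^Tu'/n$ for vectors and $\langle U,U'\rangle=\mathbb E[UU']/\delta$ for random variables. The symbol $\|\cdot\|$ without a subscript denotes the associated norms. Set $h=\theta-\theta_0$, $k=\|\theta\|_0$, and
$$r=\|h\|,\qquad a=(r-\langle g,h\rangle)_+,\qquad b=s_n-\langle g',h\rangle,\qquad c=a/r,$$
with $c=0$ if $h=0$. Then
$$\ell^\circ(\theta)=\tfrac n2(a^2+b^2),\qquad v\equiv-\nabla\ell^\circ(\theta)=ag+bg'-ch,$$
and the optimality conditions are
$$|v_i|\le\lambda,\qquad v_i\theta_i=\lambda|\theta_i|\qquad(i\le p). \tag{5.1}$$

The entries of $g-\eta(g;M)$ are bounded by $M$. Therefore, for all $u\in\mathbb R^p$ and $M>0$,
$$|\langle g,u\rangle|\le M\|u\|_1/n+\|\eta(g;M)\|\,\|u\|. \tag{5.2}$$
By (F3), $\|\eta(g;M)\|\to\|\eta(Z;M)\|$, and this limit tends to zero as $M\to\infty$. The same statements hold for $g'$.

**Step 1: Boundedness.** Comparing the costs at $\theta$ and $\theta_0$ gives
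$$\tfrac12(a^2+b^2)+\lambda\|\theta\|_1/n\le\tfrac12s_n^2+\lambda\|\theta_0\|_1/n\longrightarrow\tfrac12\sigma_0^2+\lambda\,\mathbb E|\Theta|/\delta. \tag{5.3}$$
Thus $a$, $b$ and $\|h\|_1/n$ are bounded. For a large fixed $M$ and all large $n$, (5.2) yields
$$r\le a+\langle g,h\rangle\le O(1)+r/2,$$
so $r$ is bounded. Also $0\le c\le1+\|g\|$.

It therefore suffices to prove (3.1) along each subsequence on which $(a,b,c,r)$ converges, and to check that the limits in (3.1) do not depend on the subsequence. Fix such a subsequence, with limit $(a_*,b_*,c_*,r_*)$.

**Step 2: The case $a_*=0$.** Here $\|v-bg'\|\le a(\|g\|+1)\to0$. The distance from $bg'$ to the cube $[-\lambda,\lambda]^p$ is $\|\eta(bg';\lambda)\|$, and $v$ lies in this cube. Hence $\|\eta(b_*Z';\lambda)\|=0$. Since $Z'$ is unbounded, $b_*=0$, and so $\|v\|\to0$.

By (5.1) and the boundedness of $\|\theta\|\le r+\|\theta_0\|$,
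$$\lambda^2k/n\le\|v\|^2\to0,\qquad \lambda\|\theta\|_1/n=\langle v,\theta\rangle\to0.$$
Now (5.2) gives $\langle g,\theta\rangle\to0$. Also $\langle g,\theta_0\rangle\to\langle Z,\Theta\rangle=0$. Thus $\langle g,h\rangle\to0$, and likewise $\langle g',h\rangle\to0$. It follows that
$$r\le a+\langle g,h\rangle\to0,\qquad s_n=b+\langle g',h\rangle\to0,\qquad \frac{\|\theta_0\|_1}{n}\le\frac{\|\theta\|_1}{n}+r\sqrt{\frac pn}\to0.$$

So $a_*=0$ forces $\sigma_0=0$ and $\Theta=0$ almost surely, and by (2.1) it gives (3.1) with $R_*=0$ and $k/n\to0$. Conversely, if $\sigma_0=0$ and $\Theta=0$ almost surely, then (5.3) gives $a_*=0$ on every subsequence, and the lemma is proved. From now on we exclude this case, so that $a_*>0$ on every subsequence.

**Step 3: The limits.** Since $a_*=c_*r_*$, both $c_*$ and $r_*$ are positive. For large $n$, (5.1) says that
$$\theta=\eta(z;\lambda/c),\qquad z\equiv\theta+v/c=\theta_0+rg+(b/c)g'.$$
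Define
$$Y=\Theta+r_*Z+(b_*/c_*)Z',\qquad H=\eta(Y;\lambda/c_*)-\Theta,\qquad V=a_*Z+b_*Z'-c_*H.$$
The function $\eta$ is Lipschitz in both arguments. Hence the empirical distribution of $(g_i,g_i',z_i,h_i,v_i)$ converges in $W_2$ to the law of $(Z,Z',Y,H,V)$. Passing to the limit in the definitions of $r,a,b$ gives
$$r_*=\|H\|,\qquad a_*=r_*-\langle Z,H\rangle,\qquad b_*=\sigma_0-\langle Z',H\rangle. \tag{5.4}$$
Because $r_*>0$, the variable $Y$ has a density, and so
$$k/p=p^{-1}\#\{i:c|z_i|>\lambda\}\longrightarrow q\equiv\mathbb P\{c_*|Y|>\lambda\}.$$

By (F4), $\mathbb E[ZH]=r_*q$ and $\mathbb E[Z'H]=(b_*/c_*)q$. Substituting in (5.4), we find
$$c_*=1-q/\delta,\qquad b_*/c_*=\sigma_0.$$
In particular $1-k/n\to c_*>0$, and
$$\widehat\tau^2\longrightarrow\frac{a_*^2+b_*^2}{c_*^2}=r_*^2+\sigma_0^2\equiv\tau_*^2 .$$
Next, $V/c_*=(Y-\Theta)-H$, where $\mathbb E(Y-\Theta)^2=\tau_*^2$ and $\mathbb E[(Y-\Theta)H]=\tau_*^2q$. Therefore
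$$\widehat R\longrightarrow\tau_*^2(2q-1)+\mathbb E(V/c_*)^2=\tau_*^2(2q-1)+\tau_*^2-2\tau_*^2q+\mathbb EH^2=\delta r_*^2 .$$
Finally, $\|h\|_2^2/p=(n/p)r^2\to\delta r_*^2$. This proves (3.1) along the subsequence, with $R_*=\delta r_*^2$.

**Step 4: Uniqueness.** Take two subsequential limits $(a_j,b_j,c_j,r_j)$, $j=1,2$. They may come from different sequences with the same $\delta,\sigma_0,\lambda$ and law of $\Theta$. Build $H_j,V_j$ as in Step 3 from the same $(\Theta,Z,Z')$.

By the definition of soft thresholding, $V_j$ is a subgradient of $\lambda|\cdot|$ at $\Theta+H_j$. Monotonicity of subgradients, followed by (5.4) and $a_j=c_jr_j$, gives
$$\begin{aligned}0&\le\langle V_1-V_2,H_1-H_2\rangle\\&=(a_1-a_2)(r_1-r_2)-(a_1-a_2)^2-(b_1-b_2)^2-\langle c_1H_1-c_2H_2,H_1-H_2\rangle\\&=-(a_1-a_2)^2-(b_1-b_2)^2-(c_1+c_2)\big(r_1r_2-\langle H_1,H_2\rangle\big).\end{aligned}$$
By Cauchy–Schwarz, all three terms in the last line are nonpositive, so each is zero. Thus $a_1=a_2$ and $H_1/r_1=H_2/r_2$. Since $c_j=1-\langle Z,H_j/r_j\rangle$, we get $c_1=c_2$, and then $r_1=r_2$. The limits in Step 3 therefore coincide. ∎

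## 6 Proof of the Comparison Inequality

We first compare the two losses at a fixed point $h$, and then integrate over $h$. Let $\Pi=\mathrm{diag}(0,1,\dots,1)\in\mathbb R^{p\times p}$.

**Lemma 6.1.** *Let $d\ge0$, and let $B\in\mathbb R^{d\times p}$ have first column zero and all other entries iid $\mathsf N(0,1)$. For every positive semidefinite $M$ and every $x>0$,*
$$\mathbb E\det(M+B^TB)\le d!\,e^xx^{-d}\det(M+x\Pi).$$

*Proof.* Put $W=B^TB$ and expand in complementary minors:
$$\det(M+W)=\sum_{|I|=|J|}\pm\det W_{IJ}\,\det M_{I^cJ^c},$$
where the sign is $+$ when $I=J$. If $I\ne J$, negating a column of $B$ with index in $I\setminus J$ preserves the law of $B$ and negates $\det W_{IJ}$. These terms have mean zero.

The minor $\det W_{JJ}$ vanishes if $1\in J$ or $|J|>d$. Otherwise, with $j=|J|$, the Cauchy–Binet formula writes it as a sum of $\binom dj$ squared determinants of standard Gaussian $j\times j$ matrices. Each has mean $j!$. Since $x^{d-j}/(d-j)!\le e^x$,
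$$\mathbb E\det W_{JJ}=\frac{d!}{(d-j)!}\le d!\,e^xx^{-d}\,x^j.$$
The principal minors of $M$ are nonnegative, and $\sum_{J\not\ni1}x^{|J|}\det M_{J^cJ^c}=\det(M+x\Pi)$. The claim follows. ∎

**Lemma 6.2.** *Fix $h\ne0$, a positive semidefinite $M$, and a Borel function $\psi\ge0$. Then*
$$\mathbb E\big[\psi(T(Q,h))\det(\nabla^2Q(h)+M)\big]\le4\sqrt n\;\mathbb E\big[\psi(T(Q^\circ,h))\det(\nabla^2Q^\circ(h)+M)\,;\,Q^\circ(h)>0\big].$$

*Proof.* The laws of $Q$ and $Q^\circ$ are invariant under orthogonal maps of $\mathbb R^p$, and $\psi,M$ are arbitrary. So we may take $h=te_1$, where $t>0$ and $e_1$ is the first basis vector. Put $d=n-2$.

Multiply $G$ on the left by an orthogonal matrix that depends only on its first column and sends that column to the positive first axis. This leaves $Q$ unchanged. Call the first row of the result $\zeta^T$, and let $B$ consist of the other $d$ rows. Then $\zeta_1\sim\chi_{n-1}$, the variables $\zeta_2,\dots,\zeta_p$ are standard Gaussian, $B$ is as in Lemma 6.1, and all of these are independent. Moreover,
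$$Q(h)=\tfrac12t^2\zeta_1^2,\qquad\nabla Q(h)=t\zeta_1\zeta,\qquad\nabla^2Q(h)=\zeta\zeta^T+B^TB. \tag{6.1}$$

For $Q^\circ$, put instead $\zeta=\sqrt n\,e_1-g$. Now $\zeta_1\sim\mathsf N(\sqrt n,1)$, and the other coordinates are again independent standard Gaussians. On the event $\{Q^\circ(h)>0\}=\{\zeta_1>0\}$, differentiation gives
$$Q^\circ(h)=\tfrac12t^2\zeta_1^2,\qquad\nabla Q^\circ(h)=t\zeta_1\zeta,\qquad\nabla^2Q^\circ(h)=\zeta\zeta^T+\sqrt n\,\zeta_1\Pi. \tag{6.2}$$

The two summaries are thus the same function of $\zeta$. Condition on $\zeta$ in (6.1), and apply Lemma 6.1 to $M+\zeta\zeta^T$ with $x=\sqrt n\,\zeta_1$. This replaces the Hessian in (6.1) by the one in (6.2), at the cost of the factor $d!\,e^xx^{-d}$. At $\zeta_1=\rho>0$, the product of this factor and the $\chi_{n-1}$ density is
$$\frac{d!\,e^{\sqrt n\rho}}{(\sqrt n\rho)^d}\cdot\frac{\rho^d\,e^{-\rho^2/2}}{2^{(n-3)/2}\,\Gamma(\frac{n-1}2)}=K_n\,\frac{e^{-(\rho-\sqrt n)^2/2}}{\sqrt{2\pi}},$$
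where $K_n$ does not depend on $\rho$. The right side is $K_n$ times the density of $\zeta_1$ in (6.2). This proves the inequality with constant $K_n$.

By the duplication formula $(n-2)!=2^{n-2}\pi^{-1/2}\,\Gamma(\frac{n-1}2)\Gamma(\frac n2)$ and Stirling's bound,
$$K_n=2\,\Gamma\Big(\frac n2+1\Big)\Big(\frac{2e}n\Big)^{n/2}\le2\sqrt{\pi n}\;e^{1/(6n)}\le4\sqrt n .\qquad∎$$

*Proof of Theorem 3.3.* Fix a bounded continuous $\psi\ge0$ on $\mathbb R^{2p+1}$.

Suppose first that $F$ is smooth and strongly convex. Let $\omega\in\mathbb R^p$ be an independent random vector with a density $f$. Let $\widehat h_\omega$ minimize $Q(h)+F(h)-\omega^Th$, and let $h^\circ_\omega$ minimize $Q^\circ(h)+F(h)-\omega^Th$.

For fixed $G$, the map $\nabla Q+\nabla F$ is a diffeomorphism of $\mathbb R^p$ with inverse $\omega\mapsto\widehat h_\omega$. The change of variables formula and Tonelli's theorem give
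$$\mathbb E\,\psi(T(Q,\widehat h_\omega))=\int\mathbb E\Big[\psi(T(Q,h))\,f(\nabla Q+\nabla F)\det(\nabla^2Q+\nabla^2F)\Big]\,dh,$$
with all derivatives evaluated at $h$.

For fixed $g$, the map $\nabla Q^\circ+\nabla F$ is a bijection with inverse $\omega\mapsto h_\omega^\circ$. On the open set $\{Q^\circ>0\}$ it is smooth, with positive definite Jacobian matrix. Changing variables on this set and discarding the rest gives
$$\mathbb E\,\psi(T(Q^\circ,h^\circ_\omega))\ge\int\mathbb E\Big[\psi(T(Q^\circ,h))\,f(\nabla Q^\circ+\nabla F)\det(\nabla^2Q^\circ+\nabla^2F)\,;\,Q^\circ(h)>0\Big]\,dh.$$
In both integrands, the factor involving $f$ is the same nonnegative function of the summary. Lemma 6.2, with $M=\nabla^2F(h)$, therefore compares the integrands at every $h\neq0$. Hence
$$\mathbb E\,\psi(T(Q,\widehat h_\omega))\le4\sqrt n\;\mathbb E\,\psi(T(Q^\circ,h^\circ_\omega)). \tag{6.3}$$

For general $F$, let $F_j$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $1/j$. Fix $\varepsilon>0$. Apply (6.3) to the smooth, strongly convex function $F_j+\varepsilon\|\cdot\|_2^2$, with $\omega=\omega_0/j$ and $\omega_0$ standard Gaussian. We take two limits, for each realization of $(G,g,\omega_0)$.

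As $j\to\infty$, the two convex objectives converge locally uniformly to $Q+F+\varepsilon\|\cdot\|_2^2$ and $Q^\circ+F+\varepsilon\|\cdot\|_2^2$. These limits are strongly convex, so the minimizers converge to theirs.

As $\varepsilon\downarrow0$, the minimizer of $Q+F+\varepsilon\|\cdot\|_2^2$ tends to $\widehat h$. Indeed, its norm is at most $\|\widehat h\|_2$, and each of its limit points minimizes $Q+F$. The same argument applies to $h^\circ$.

Both summaries are continuous in $h$. Applying bounded convergence twice in (6.3) gives
$$\mathbb E\,\psi(T(Q,\widehat h))\le4\sqrt n\;\mathbb E\,\psi(T(Q^\circ,h^\circ)).$$
Taking $\psi=(1-m\,\mathrm{dist}(\cdot,A))_+$ and letting $m\to\infty$ proves the theorem for closed $A$. Inner regularity of Borel probability measures extends it to all Borel sets. ∎
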